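# Private Paths and Shared Paths: How many examples can random ReLU gates tell apart?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a deep network with rectified linear unit (ReLU) activations, each input switches on some of the gates, and the paths through these gates form its active sub-network. The neural path kernel (NPK) records how much two such sub-networks overlap. It does not record whether an example has paths of its own, that is, paths active for no other example in the dataset. We call these paths *private*.

In this paper, we find how many examples can have mostly private sub-networks at Gaussian initialisation, at finite width and depth. Let $D$ be the smaller of the width and the number of hidden layers. The answer is $D^{\beta+o(1)}$, where
$$\beta=3\sqrt{\pi}\int_{\mathbb R}\Phi\log(1/\Phi)\approx 4.803$$
and $\Phi$ is the normal distribution function. No dataset chosen independently of the weights does better. Well spread datasets attain this bound, with an explicit Gaussian transition. The entries of the NPK decay as $D^{-3}$, so they suggest the wrong exponent. The number $\beta$ is also a critical dimension: for data of dimension $k<\beta$ the threshold is of order $D^k$, and for $k>\beta$ it does not depend on $k$. As a consequence, for $n$ separated inputs, width and depth $n^{0.21}$ bring the smallest eigenvalue of the normalised NPK to $1-o(1)$.

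## 1 Introduction

We consider fully connected ReLU networks with random weights. A ReLU is a gate that is on when its pre-activation is positive, and a path is *active* for an input when all of its gates are on. Lakshminarayanan and Singh [1] proposed that the active paths of an input act as its memory. If a path is active for many examples, changing its value changes all of their outputs. If it is active for only one, its value can be changed without disturbing the rest. It is therefore natural to ask how much of the memory of an example belongs to that example alone.

The goal and the claims are as follows.

| | |
|---|---|
| Goal | *To find when random ReLU gates give each example a sub-network of its own.* |
| Claim I (Section 3) | *This is possible for about $\min(\text{width},\text{depth})^{\beta}$ examples, and no more.* |
| Claim II (Section 4) | *The dimension of the data sets the threshold only when it is below $\beta$.* |

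**Notation:** We write $[n]=\{1,\dots,n\}$ and $y_+=\max(y,0)$. Logarithms are natural. The standard normal density and distribution function are $\varphi$ and $\Phi$. The network has width $w$ and $L$ hidden layers (depth $d=L+1$ in [1]), and
$$D=\min(L,w).$$
The inputs $x_1,\dots,x_n\in\mathbb R^{d_{\rm in}}$ are unit vectors, chosen independently of the weights. Positive constants $c,C$ may change from line to line. They are absolute unless a dependence is indicated, and they never depend on $d_{\rm in}$.

### 1.1 Background: Neural Path Kernel and the Lookup Table

Let $\Lambda(s,s')$ be the number of paths from a fixed input node that are active for both $x_s$ and $x_{s'}$. Let $\Sigma$ be the input Gram matrix. The NPK is the Hadamard product $H=\Sigma\odot\Lambda$ [1, Lemma 2.1]. If the gates are frozen and used in a separate, independently initialised network of growing width, the neural tangent kernel of that network at initialisation tends to a multiple of $H$ [1, Theorem 5.1 and Appendix C].

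Appendix D of [1] studies a *lookup table*, in which each example receives independent random gates. With fair coins as gates, an active path of one example is inactive for all the others with probability $(1-2^{-L})^{n-1}$. So about $2^L$ examples can have sub-networks of their own.

**Prior works** show that ReLU gates are far from independent. At infinite width, the angle between the hidden outputs of two inputs decays as $3\pi/l$ with the layer $l$ [3, 4]. A gate that is on for one input is then off for the other with probability about $3/l$, and their normalised overlap is of order $L^{-3}$. Finite width versions of the angle dynamics are studied in [5, 6, 7, 8].

**Question:** What replaces $2^L$ when the gates come from a ReLU network? A union bound over pairs suggests $L^3$. Is this right, and what is the role of the width?

### 1.2 Our Contributions

To our knowledge, this question has not been studied before. We answer it in three steps.

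- We extend $\Lambda$ from pairs to any fixed number $q$ of inputs. The normalised overlap is $D^{-\Psi(q)+o(1)}$ for an explicit function $\Psi$ with $\Psi(2)=3$ (Theorem 2.1).
- We show that the threshold for private sub-networks is given by the derivative $\beta=\Psi'(1)$, and the width of the transition by $\Psi''(1)$ (Theorem 3.1). The upper bound needs no assumption on the geometry of the data or on the ratio of depth to width. We also bound the smallest eigenvalue of the NPK beyond the range of diagonal dominance (Theorem 3.2).
- We show that $\beta$ is a critical dimension for the data (Theorem 4.1).

All proofs are in the Appendix.

## 2 Private Paths: Going Beyond Pairwise Overlaps

### 2.1 Gates, Paths and the Private Fraction

The network has no biases. The incoming weight vectors $g_{i,l}$ of the units $i\in[w]$ in the layers $l\in[L]$ are independent standard Gaussian vectors. Rescaling the output of a layer does not change any gate. So the variance of the weights is immaterial, and we may normalise the hidden outputs.

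| | |
|---|---|
| Input | $z_x(0)=x$ |
| Gate | $G_x(i,l)=\mathbb 1\{\langle g_{i,l},z_x(l-1)\rangle>0\}$ |
| Hidden output | $z_x(l)=$ the unit vector in the direction of $\big(\langle g_{i,l},z_x(l-1)\rangle_+\big)_{i\in[w]}$ |

If all gates of layer $l$ are off for $x$, we set $z_x(l)=(1,0,\dots,0)$. Such an input has no active path in any case, so this convention does not affect the quantities below. The activity of a path does not depend on its input node, so we identify a path with $p=(p_1,\dots,p_L)\in[w]^L$.

**Definition 2.1.** Let $s\in[n]$.

(i) The active sub-network of $s$ is $Act(s)=\{p: G_{x_s}(p_l,l)=1\text{ for all }l\in[L]\}$. We call $s$ *alive* if this set is non-empty.

(ii) The set of *private paths* of $s$ is $Priv(s)=Act(s)\setminus\bigcup_{s'\ne s}Act(s')$.

(iii) The *private fraction* is $f_s=|Priv(s)|/|Act(s)|$, with $f_s=0$ if $s$ is not alive. Its average is $\bar f=\frac1n\sum_s f_s$.

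**Remark:** An example fails to be alive with probability at most $L2^{-w}$. This is the only reason why our results on large private fractions restrict the depth.

**Lemma 2.1.** $H\succeq \operatorname{diag}\big(f_s\,H(s,s),\ s\in[n]\big)$.

Thus the private paths act as a ridge term inside the NPK.

### 2.2 Overlap of Several Sub-Networks

**Definition 2.2.** For $q>0$ let $\Psi(q)=3\sqrt\pi\int_{\mathbb R}\big(\Phi(\eta)-\Phi(\eta)^q\big)\,d\eta$, and let
$$\beta=\Psi'(1)=3\sqrt\pi\int_{\mathbb R}\Phi\log\frac1\Phi,\qquad \nu=-\Psi''(1)=3\sqrt\pi\int_{\mathbb R}\Phi\log^2\Phi .$$

**Remark:** Numerical integration gives $\beta\approx4.803$ and $\nu\approx6.34$. For an integer $q$, $\Psi(q)$ is $3\sqrt\pi$ times the expected maximum of $q$ independent standard normal variables. In particular, $\Psi(2)=3$ and $\Psi(3)=9/2$.

**Theorem 2.1.** Fix $q\ge2$ distinct inputs $x_1,\dots,x_q$ in an open hemisphere. As $D\to\infty$ with $L2^{-w}\to0$,
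$$\log\frac{|Act(1)\cap\dots\cap Act(q)|}{|Act(1)|}=-\Psi(q)\log D+O_{\mathbb P}(\log\log D).$$

**Remark:** The normalised overlap of two inputs stops decreasing at $w^{-3+o(1)}$. Beyond depth about $w$, the two inputs see almost the same gates.

## 3 Capacity of Random Gates: Role of Depth and Width

We now justify Claim I. Define
$$F(n,D)=\Phi\!\left(\frac{\beta\log D-\log n}{\sqrt{\nu\log D}}\right),\qquad I_k=\frac1{n^2}\sum_{s\ne s'}\|x_s-x_{s'}\|^{-k}.$$
The energy $I_k$ measures how clustered the dataset is. If all distances are at least $\Delta$, then $I_k\le\Delta^{-k}$.

**Theorem 3.1.** Let $D$ exceed an absolute constant. For every dataset,

(i) $\ \mathbb E\big(\bar f-F(n,D)\big)_+\le C(\log D)^{-1/5}$;

(ii) for every $k>\beta$, $\ \mathbb E\big(F(n,D)-\bar f\big)_+\le C_k\Big((\log D)^{-1/5}+I_k\,e^{-(\log D)^{1/4}}\Big)+L2^{-w}$.

In particular, if $D\to\infty$, $L2^{-w}\to0$, and $I_k$ stays bounded for some $k>\beta$, then $\bar f-F(n,D)\to0$ in probability.

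- **Threshold:** For such datasets and fixed $\varepsilon>0$, we have $\bar f\to1$ when $n\le D^{\beta-\varepsilon}$ and $\bar f\to0$ when $n\ge D^{\beta+\varepsilon}$. At $n=\lfloor D^\beta\rfloor$, we have $\bar f\to1/2$.

- **Depth cannot replace width:** Part (i) holds for all $L$. If $n\ge w^{\beta+\varepsilon}$, almost all active paths of a typical example are shared, however deep the network is.

- **Why $\beta$ and not $3$:** The following picture guides the proof. In a deep layer, most gates are on for nearly all inputs or off for nearly all inputs. A proportion of order $1/l$ of the gates in layer $l$ split the inputs, and they do so unevenly. Let $u_l$ be the fraction of inputs that pass the $l$-th gate of a random active path. Then about $n\prod_lu_l$ examples share that path. The NPK measures the *mean* of this product, which is about $D^{-3}$ and is dominated by rare, heavily shared paths. Privacy depends on its *typical* value, which is about $D^{-\beta}$.

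Below the threshold, privacy holds for all examples at once.

**Theorem 3.2.** Fix $0<\kappa<\beta$. There are $c,C$ depending only on $\kappa$ such that the following holds. Suppose that all distances between inputs are at least $\Delta\in(0,1]$, that $D\Delta\ge C$, and that $n\le(D\Delta)^\kappa$. Then, with probability at least $1-(D\Delta)^{-1}-nL2^{-w}$,
$$\min_s f_s\ge1-C(D\Delta)^{-c}\qquad\text{and}\qquad H\succeq\big(1-C(D\Delta)^{-c}\big)\operatorname{diag}(H).$$

**Remark:** For fixed $\Delta$, it suffices to take $L=w=\lceil n^{0.21}\rceil$. This network has only about $n^{0.63}$ weights after its first layer. Diagonal dominance cannot give the bound. For instance, if all inputs have inner product $1/2$, Theorem 2.1 shows that the off-diagonal entries in a typical row of $H$ sum to at least $nD^{-3-o(1)}$ times the diagonal entry.

The polynomial limit in Theorem 3.1 comes from the randomness of the weights. The architecture itself allows much more.

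**Proposition 3.1.** For every $L$, there are $2^L$ inputs in $\mathbb R^2$ and weights for a network of width $4$ such that $f_s=1$ for all $s$.

## 4 Low-Dimensional Data: A Critical Dimension

We now justify Claim II.

**Definition 4.1.** For $k>0$, a probability measure $\mu$ on the unit sphere is *$k$-regular* if there is $A$ such that $A^{-1}\rho^k\le\mu(B(x,\rho))\le A\rho^k$ for all $x$ in its support and all $\rho\in(0,2]$.

**Theorem 4.1.** Let the inputs be drawn independently from a fixed $k$-regular measure. Let $D\to\infty$ with $L2^{-w}\to0$. The following limits hold in probability.

(i) If $k<\beta$, then $\bar f\to1$ when $n/D^k\to0$, and $\bar f\to0$ when $n/D^k\to\infty$.

(ii) If $k>\beta$, then $\bar f-F(n,D)\to0$.

- **Spheres:** For uniform data on $S^1,S^2,S^3,S^4$, the threshold exponents are $1,2,3,4$. On $S^5$ and on every higher sphere, the exponent is $\beta$.

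- **Which examples share a path:** Informally, about $n\delta^k$ examples lie at distance of order $\delta$ from a given one, and each shares a typical path with probability about $(D\delta)^{-\beta}$. For $k<\beta$ the nearest neighbours dominate. For $k>\beta$ the distant examples do.

## 5 Related Work

**Gates and paths:** Fiat et al. [9] separated gates from weights in shallow networks, and [1] introduced the NPK and the lookup table for deep ones. Göring et al. [10] study the information carried by the sign patterns of a network. Hanin and Rolnick [11] bound the number of activation patterns. Having a distinct pattern is much weaker than having a mostly private sub-network, since one differing gate is enough for the former. Balduzzi et al. [12] observed that deep ReLU units tend to be on for all inputs or off for all inputs.

**Angles in random networks:** The one-layer correlation formula is due to Cho and Saul [2]. The $3\pi/l$ law appears in [3], with non-asymptotic bounds in [4], and the exponent $3$ at infinite width follows from it. Buchanan et al. [5] prove concentration of angles and of products of gate agreements in wide networks. Jakub and Nica [6] and Li and Nica [7] identify the corrections of order $1/w$ that make angles decay exponentially at large depth. The two-input chain at finite width is also analysed in [8]. The phenomena in our Appendix A are therefore known. We prove the uniform estimates that we need.

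**Other works:** Sending an example to a uniformly random active path defines a noisy channel. The normalised $\Lambda$ is its Bhattacharyya kernel, and a private path is an output that can be decoded with no risk of error, as in [13]. Our proofs adapt the threshold argument of Shannon [14] and the converse arguments of [15, 16]. The Gaussian transition is the analogue of Strassen's second-order coding theorem (see [16]). In our setting there is no independently drawn codebook, because one network generates the gates of all the examples. A similar gap between Shannon and Rényi entropies separates typical depth from height in random tries [17].

## 6 Conclusion

Random ReLU gates give private sub-networks to about $\min(L,w)^\beta$ well spread examples, and to about $\min(L,w)^k$ examples in dimension $k<\beta$. Independent gates and designed gates both reach $2^L$. Our results concern Gaussian weights without biases, and the error bounds in Theorem 3.1 decay slowly. We have not determined the shape of the transition at $k=\beta$, or how gradient descent changes the private fraction.

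## References

[1] C. Lakshminarayanan and A. V. Singh. Neural path features and neural path kernel: Understanding the role of gates in deep learning. NeurIPS, 2020. arXiv:2006.10529.

[2] Y. Cho and L. Saul. Kernel methods for deep learning. NeurIPS, 2009.

[3] S. Hayou, A. Doucet and J. Rousseau. On the impact of the activation function on deep neural networks training. ICML, 2019.

[4] D. Terjék and D. González-Sánchez. MLPs at the EOC: Spectrum of the NTK. arXiv:2501.13225, 2025.

[5] S. Buchanan, D. Gilboa and J. Wright. Deep networks and the multiple manifold problem. ICLR, 2021.

[6] C. Jakub and M. Nica. Depth degeneracy in neural networks: Vanishing angles in fully connected ReLU networks on initialization. JMLR, 2024.

[7] M. B. Li and M. Nica. Differential equation scaling limits of shaped and unshaped neural networks. TMLR, 2024.

[8] The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.

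[9] J. Fiat, E. Malach and S. Shalev-Shwartz. Decoupling gating from linearity. arXiv:1906.05032, 2019.

[10] N. Göring, S. Zhang, R. Holtzman, Y. Nam and A. A. Louis. The sign code: The hidden binary nature of deep networks. arXiv:2610.23616, 2026.

[11] B. Hanin and D. Rolnick. Deep ReLU networks have surprisingly few activation patterns. NeurIPS, 2019.

[12] D. Balduzzi et al. The shattered gradients problem: If resnets are the answer, then what is the question? ICML, 2017.

[13] I. Csiszár and P. Narayan. Channel capacity for a given decoding metric. IEEE Trans. Inf. Theory, 1995.

[14] C. E. Shannon. Certain results in coding theory for noisy channels. Information and Control, 1957.

[15] S. Verdú and T. S. Han. A general formula for channel capacity. IEEE Trans. Inf. Theory, 1994.

[16] Y. Polyanskiy, H. V. Poor and S. Verdú. Channel coding rate in the finite blocklength regime. IEEE Trans. Inf. Theory, 2010.

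[17] B. Pittel. Asymptotical growth of a class of random trees. Ann. Probab., 1985.

[18] M. R. Leadbetter, G. Lindgren and H. Rootzén. *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

# Appendix

Throughout, $w$ exceeds a large absolute constant. For a random variable $Z$, we write $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$.

## A Distance Between Two Inputs

For two inputs $x,x'$ let $\delta_l=\|z_x(l)-z_{x'}(l)\|$. By rotation invariance, this is a Markov chain on $[0,2]$, absorbed at $0$. For $\delta=2\sin(\theta/2)$ with $\theta\in(0,\pi]$, define $r(\delta)>0$ by
$$r(\delta)^2=1-\frac{\sin\theta-\theta\cos\theta}{\pi(1-\cos\theta)}.$$
The function $r$ is continuous, takes values in $(0,1)$, and satisfies $r(\delta)=1-\delta/(3\pi)+O(\delta^2)$. Hence, with $\omega(\delta)=\frac1{\delta r(\delta)}-\frac1\delta$,
$$c\le r(\delta)\le1-c\delta,\qquad \omega(\delta)\ge c,\qquad \omega(\delta)=\frac1{3\pi}+O(\delta).\tag{1}$$

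**Lemma A.1 (One layer).** Suppose one layer takes the distance $\delta>0$ to $R\delta$. There is an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\le Ce^{-cw}$ and $R>0$ on $\mathcal E$, such that

(a) $\mathbb E[(R/r(\delta))^p;\mathcal E]\le e^{Cp^2/w}$ for $1\le|p|\le cw$;

(b) $\mathbb E R^{1/2}\le1-c/w$.

*Proof.* Let $z,z'$ be the incoming unit vectors. Put
$$h_i=\sqrt2\langle g_i,z\rangle_+,\qquad h_i'=\sqrt2\langle g_i,z'\rangle_+,\qquad e_i=(h_i'-h_i)/\delta.$$
Each $|e_i|$ is at most $\sqrt2$ times the modulus of a standard normal variable. Let $A\in\mathbb R^4$ be the average over $i\in[w]$ of
$$\big(h_i^2,\ h_i'^2,\ e_i(h_i+h_i'),\ e_i^2\big).$$
These vectors are independent and sub-exponential, uniformly in $\delta$. The formula $\mathbb Eh_ih_i'=(\sin\theta+(\pi-\theta)\cos\theta)/\pi$ of [2] gives $\mathbb EA=(1,1,0,r(\delta)^2)$. When $h,h'\ne0$, a direct calculation gives
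$$R^2=\frac{A_4-A_3^2/(\sqrt{A_1}+\sqrt{A_2})^2}{\sqrt{A_1A_2}}.$$

Let $\zeta=A-\mathbb EA$ and $\mathcal E=\{\|\zeta\|\le c_1\}$. We choose $c_1$ so small that, on this ball, $\log R$ is a smooth function of $\zeta$ whose derivatives up to order three are bounded uniformly in $\delta$. Bernstein's inequality gives $\mathbb P(\|\zeta\|>y)\le Ce^{-cwy^2}$ for $y\le c_1$.

(a) On $\mathcal E$, we have $|\log(R/r)-\langle v,\zeta\rangle|\le C\|\zeta\|^2$ for a bounded deterministic vector $v$. For $|p|\le cw$,
$$\mathbb Ee^{2p\langle v,\zeta\rangle}\le e^{Cp^2/w},\qquad \mathbb E[e^{2C|p|\|\zeta\|^2};\mathcal E]\le1+C'|p|/w.$$
The second bound follows by integrating the tail of $\|\zeta\|$. Now apply the Cauchy–Schwarz inequality.

(b) Taylor expansion gives
$$\mathbb E[R^{1/2};\mathcal E]=r(\delta)^{1/2}+B(\delta)/w+O(w^{-3/2}).$$
Here $B(\delta)$ is half the trace of the Hessian of $R^{1/2}$ times the covariance of one summand, so it is bounded.

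As $\delta\to0$, the summand converges in distribution, with all moments, to $\mathbb 1_{N>0}(2N^2,2N^2,4NN',2N'^2)$, where $N,N'$ are independent standard normal variables. The limiting variances are $5,5,8,5$. The first two coordinates coincide, and each has covariance $1$ with the last. At $r=1$,
$$\log R=\tfrac12\zeta_4-\tfrac14(\zeta_1+\zeta_2)-\tfrac14\zeta_4^2+\tfrac18(\zeta_1^2+\zeta_2^2-\zeta_3^2)+O(\|\zeta\|^3).$$
In the limit, the linear part has variance $2/w$ and the quadratic part has mean $-1/w$. Hence $B(\delta)\to-\frac12+\frac28=-\frac14$. For $\delta$ bounded away from $0$, we use $r(\delta)\le1-c\delta$ instead. Thus $\mathbb E[R^{1/2};\mathcal E]\le1-c/w$ for all $\delta$.

It remains to show that $\mathbb E[R^{1/2};\mathcal E^c]\le Ce^{-cw}$. There are three cases.

- If $h,h'\ne0$, then $R\le2\|e\|/\|h\|$. Also $\mathbb E[\|h\|^{-3/4};h\ne0]\le w\,\mathbb E|N|^{-3/4}\le Cw$. Apply Hölder's inequality with exponents $6,\frac32,6$ to $\|e\|^{1/2}$, $\|h\|^{-1/2}\mathbb 1_{h\ne0}$ and $\mathbb 1_{\mathcal E^c}$.
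- Exactly one of $h,h'$ vanishes with probability at most $Cw2^{-w}\delta$, and then $R\le2/\delta$.
- If both vanish, then $R=0$. ∎

**Lemma A.2 (All depths).** There is $c_0>0$ such that, with $b_l=e^{-c_0l/w}/l$,
$$\|\delta_{l-1}\|_3\le Cb_l\quad(l\ge1),\qquad\qquad \sum_{l=0}^{L-1}\mathbb E\delta_l\le C(D\delta_0)^{3/7}.$$

*Proof.* Let $y_l=\|\delta_l\|_4$. Lemma A.1(a) with $p=4$, (1) and Jensen's inequality give
$$y_{l+1}^4\le(1+C/w)y_l^4-cy_l^5+Ce^{-cw}.$$
Fix a large constant $K$. If $y_l\ge K/w$, then $y_{l+1}^4\le y_l^4(1-cy_l/2)$, so $1/y_{l+1}\ge1/y_l+c/8$. If $y_l<K/w$, then $y_{l+1}\le2K/w$. By induction,
$$\|\delta_l\|_4\le C/\min(l+1,w).\tag{2}$$

Lemma A.1(b) gives $\mathbb E\delta_l^{1/2}\le e^{-c(l-j)/w}\,\mathbb E\delta_j^{1/2}$ for $j\le l$. Taking $j=w$ and using (2), we get $\|\delta_l\|_{1/2}\le Cw^{-1}e^{-cl/w}$ for $l\ge w$. The first claim follows from this, (2), and the interpolation inequality $\|\delta_l\|_3\le\|\delta_l\|_{1/2}^{1/21}\|\delta_l\|_4^{20/21}$.

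Taking $j=0$ instead gives
$$\mathbb E\delta_l\le(\mathbb E\delta_l^{1/2})^{6/7}(\mathbb E\delta_l^4)^{1/7}\le C\delta_0^{3/7}e^{-cl/w}\min(l+1,w)^{-4/7}.$$
Summing over $l<L$ proves the second claim. ∎

**Lemma A.3 (Depth below the width).** Let $t\le\log w$ exceed a large absolute constant, and let $\delta_0>0$. With probability at least $1-e^{-t^3}$,
$$\delta_l=\frac{3\pi}l\big(1+O(1/t)\big)\qquad\text{whenever }\max(t^2,t/\delta_0)\le l\le w/t^8 .$$

*Proof.* Let $R_j$ and $\mathcal E_j$ be as in Lemma A.1 for layer $j$, and let $M_l=\prod_{j\le l}R_j/r(\delta_{j-1})$. For $p=\pm t^5$, the process
$$M_l^p\,e^{-Cp^2l/w}\,\mathbb 1_{\mathcal E_1\cap\dots\cap\mathcal E_l}$$
is a non-negative supermartingale. By the maximal inequality, all the events $\mathcal E_l$ hold and $|\log M_l|\le1/t$ for all $l\le w/t^8$, except with probability at most
$$2e^{Ct^2-t^4}+Cwe^{-cw}\le e^{-t^3}.$$
On this event, the definition of $\omega$ gives
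$$\frac{M_l}{\delta_l}=\frac1{\delta_0}+\sum_{j<l}M_j\,\omega(\delta_j).$$
Since $\omega\ge c$, we first obtain $\delta_l\le C/(l+1)$. Substituting this in the last estimate of (1) gives
$$\frac1{\delta_l}=\big(1+O(1/t)\big)\Big(\frac1{\delta_0}+\frac l{3\pi}+O(\log(l+1))\Big).$$
In the stated range, both $1/\delta_0$ and $\log(l+1)$ are $O(l/t)$. ∎

## B Score of a Path

### B.1 Definitions

Fix a parameter $t\le\log D$ that exceeds a large absolute constant. Define the sets of layers
$$\mathcal W=\{l:\ 2t^2De^{-t}\le l\le D/t^8\},\qquad \mathcal W_\delta=\{l\in\mathcal W:\ l\ge2t/\delta\}.$$
Then $\sum_{l\in\mathcal W}1/l=t+O(\log t)$. Also, $\mathcal W_\delta=\mathcal W$ whenever $\delta\ge e^t/D$.

**Probes:** Add $\lceil t\rceil$ new input coordinates with fresh Gaussian weights, and let the data be zero in these coordinates. This changes no gate of any example. The new basis vectors are the *probes*. They are at distance $\sqrt2$ from each other and from every example.

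Let $m(l)$ be the mean of their hidden outputs in layer $l$, and let $\bar z(l)=m(l)/\|m(l)\|$. This is well defined, and $\langle z_{x_s}(l),\bar z(l)\rangle\ge0$, because hidden outputs have non-negative entries for $l\ge1$.

**Scores:** Let $a_l=3\pi/(\sqrt2\,l)$ for $l\in\mathcal W$, and let $a_l=b_l$ otherwise. For a unit in layer $l$ with weight vector $g$, define
$$u=\Phi\big(\langle g,\bar z(l-1)\rangle/a_l\big),\qquad X=-\log u,\qquad Y=\min(X,2\log t).$$
For a path, let $T$ and $T_\delta$ be the sums of $Y$ over its units in the layers $\mathcal W$ and $\mathcal W_\delta$ respectively. These scores do not depend on the example.

**Averages:** Let $\mathcal F_l$ be generated by the weights of the first $l$ layers. Fix an example $s$, and let $\tau_l$ be the number of gates of layer $l$ that are on for it. Let $V$ be a function of a weight vector, where the function may depend on $\mathcal F_{l-1}$. We use two averages of $V$:

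- $\langle V\rangle_l$ is its average over the $\tau_l$ units that are on for $x_s$.
- $\mathbb E_l^+V$ is its mean, given $\mathcal F_{l-1}$, under a standard Gaussian $g$ conditioned on $\langle g,z_{x_s}(l-1)\rangle>0$.

Given $\mathcal F_{l-1}$ and the gates of $x_s$ in layer $l$, the weight vectors of the $\tau_l$ units are independent and have this conditioned law. In particular,
$$\mathbb E\big[\mathbb 1_{\tau_l>0}\langle V\rangle_l\mid\mathcal F_{l-1}\big]\le\mathbb E_l^+V\qquad\text{for }V\ge0.\tag{3}$$
We write $G_{s'}$ for the gate of $x_{s'}$, viewed as a function of $g$. The quantity $\mathbb E_l^+[1-G_{s'}]$ is the angle between the two incoming vectors divided by $\pi$, so
$$\mathbb E_l^+[1-G_{s'}]\le\tfrac12\|z_{x_s}(l-1)-z_{x_{s'}}(l-1)\|.\tag{4}$$

**Regular layers:** A layer $l\in\mathcal W$ is *regular* for a set of examples if, among these examples and the probes, all pairwise distances of the vectors $z(l-1)$ lie within a factor $1\pm C_0/t$ of $3\pi/l$. This event belongs to $\mathcal F_{l-1}$. We choose the constant $C_0$ so that the conclusion of Lemma A.3 gives this estimate for a pair at input distance $\delta$ and all $l\in\mathcal W_\delta$.

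### B.2 One Gate

**Lemma B.1.**

(i) Let $|\psi(y)|\le y+y^3$ for $y\ge0$. If layer $l$ is regular for $\{s\}$, then both $\mathbb E_l^+\psi(X)$ and $\mathbb E_l^+\psi(Y)$ equal
$$\frac1l\Big(3\sqrt\pi\int_{\mathbb R}\Phi\cdot\psi(-\log\Phi)+O(1/t)\Big).$$

(ii) If layer $l$ is regular for $\{s,s'\}$, then $\mathbb E_l^+[G_{s'}e^X]=1+O(1/(tl))$.

(iii) If layer $l$ is regular for a set $S\ni s$ of size $q$, then $\mathbb E_l^+\big[1-\prod_{s'\in S}G_{s'}\big]=\big(\Psi(q)+O_q(1/t)\big)/l$.

(iv) For every $l\in[L]$, $\ \mathbb E\big[\mathbb E_l^+X\big]\le Cb_l$.

*Proof.* We drop the argument $l-1$ and write $z_{x_s}=\bar z\cos\alpha_s+v_s\sin\alpha_s$, where $v_s\perp\bar z$ is a unit vector and $\alpha_s\in[0,\pi/2]$.

In a regular layer, the squared distances equal $2a_l^2(1+O(1/t))$. Therefore each of $\|m\|^2$, $\langle z_{x_s},m\rangle$ and $\langle z_{x_s},z_{x_{s'}}\rangle$ equals $1-a_l^2(1+O(1/t))$. For $\|m\|^2$, this uses that there are $\lceil t\rceil$ probes. It follows that
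$$\lambda_s:=a_l\cot\alpha_s=1+O(1/t),\qquad \langle v_s,v_{s'}\rangle=O(1/t).$$

Let $\eta=\langle g,\bar z\rangle/a_l$ and $Z_s=-\langle g,v_s\rangle$. Under the unconditioned law of $g$, the $Z_s$ are standard normal and independent of $\eta$. The gate is on for $x_s$ exactly when $Z_s<\lambda_s\eta$. Under $\mathbb E_l^+$, the density of $\eta$ is therefore $2a_l\varphi(a_l\eta)\Phi(\lambda_s\eta)$. We have
$$2a_l\varphi(a_l\eta)=\frac{3\sqrt\pi}l\big(1+O(\eta^2/t)\big),\qquad |\Phi(\lambda_s\eta)-\Phi(\eta)|\le\frac Ct\,e^{-0.45\eta^2}.\tag{5}$$
Also, $-\log\Phi(\eta)$ is at most $C(1+\eta^2)$ for $\eta\le0$, and at most $Ce^{-\eta^2/2}$ for $\eta\ge0$.

(i) For $X$, integrate $\psi(-\log\Phi(\eta))$ against the density and use (5). The same calculation applies to $Y$. Truncation changes the limiting integrand only where $\Phi<t^{-2}$. There $\Phi\le\Phi^{1/2}/t$, so the integral changes by $O(1/t)$.

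(ii) and (iii). We use the normal comparison lemma [18, Section 4.2]. For jointly Gaussian standard normal variables with correlations $|\rho_{ij}|\le1/2$, it states that
$$\Big|\mathbb P(Z_i\le y_i\ \forall i)-\prod_i\Phi(y_i)\Big|\le C\sum_{i<j}|\rho_{ij}|\exp\Big(-\frac{y_i^2+y_j^2}{2(1+|\rho_{ij}|)}\Big).$$
Let $Q(\eta)$ be the probability, given $\eta$, that the gate is on for all $q$ examples. The lemma gives
$$Q(\eta)=\prod_{s'}\Phi(\lambda_{s'}\eta)+O_q\big(t^{-1}e^{-0.9\eta^2}\big).$$
The quantity in (iii) is $\int2a_l\varphi(a_l\eta)\big(\Phi(\lambda_s\eta)-Q(\eta)\big)d\eta$, so (iii) follows from (5).

For (ii), take $q=2$. If $\eta<0$, then $\Phi(\eta)$, $\Phi(\lambda_s\eta)$ and $\Phi(\lambda_{s'}\eta)$ are all at most $e^{-0.45\eta^2}$. So $|Q-\Phi^2|\le Ct^{-1}e^{-0.9\eta^2}$, while $\Phi(\eta)\ge ce^{-0.6\eta^2}$. If $\eta\ge0$, then $\Phi(\eta)\ge1/2$. In both cases,
$$|Q/\Phi-\Phi|\le Ct^{-1}e^{-0.3\eta^2}.$$
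The quantity in (ii) is $\int2a_l\varphi(a_l\eta)\,Q/\Phi\,d\eta$. By symmetry, $\int2a_l\varphi(a_l\eta)\Phi(\eta)\,d\eta=1$. This proves (ii).

(iv) Let $\xi=\langle g,\bar z\rangle$ and $\rho=\|z_{x_s}-\bar z\|\ge\sin\alpha_s$. The region $\xi\ge0$ contributes at most $Ca_l$ to $\mathbb E_l^+X$. On $\xi<0$, the density of $\xi$ is
$$2\varphi(\xi)\Phi(\xi\cot\alpha_s)\le e^{-\xi^2/(2\sin^2\alpha_s)},$$
interpreted as $0$ if $\alpha_s=0$, and $X\le C(1+\xi^2/a_l^2)$. Hence
$$\mathbb E_l^+X\le C(a_l+\rho+\rho^3/a_l^2).$$
Now $\rho\le2\|z_{x_s}-m\|$, which is at most twice the average distance from $z_{x_s}$ to the probes. Lemma A.2 gives $\|\rho\|_3\le Cb_l$. Finally, $cb_l\le a_l\le Cb_l$ for all $l$. ∎

### B.3 A Random Active Path

**Lemma B.2.** For $l\in\mathcal W$, let $V_l$ be a function determined by $\mathcal F_{l-1}$, with $|V_l|\le t^2$. With probability at least $1-e^{-t^3}$, we have $\tau_l\ge w/3$ for all $l\in\mathcal W$, and
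$$\max_{l\in\mathcal W}\big|\langle V_l\rangle_l-\mathbb E_l^+V_l\big|\le\frac1t,\qquad \Big|\sum_{l\in\mathcal W}\big(\langle V_l\rangle_l-\mathbb E_l^+V_l\big)\Big|\le1 .$$

*Proof.* Each $\tau_l$ is Binomial$(w,1/2)$, so the first claim fails with probability at most $we^{-cw}$. By Hoeffding's lemma, the variables $\mathbb 1_{\tau_l\ge w/3}\big(\langle V_l\rangle_l-\mathbb E_l^+V_l\big)$ are martingale differences that are conditionally sub-Gaussian with variance proxy $3t^4/w$. There are at most $w/t^8$ of them. The other two claims therefore add at most $2we^{-w/(6t^6)}$ and $2e^{-t^4/6}$ to the failure probability. Since $t\le\log w$, the total is at most $e^{-t^3}$. ∎

For an alive example $s$, let $\mathsf P_s$ be the uniform distribution on $Act(s)$, with the weights held fixed. Under $\mathsf P_s$, the units of the path in different layers are independent.

**Proposition B.1.** Fix $s$ and a set $S$ of at most $e^{t^2}$ examples whose inputs differ from $x_s$. With probability at least $1-e^{-t^3/2}$, all layers of $\mathcal W$ are regular for $\{s\}$ and, if $s$ is alive, the following hold.

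(a) For all $\lambda\in\mathbb R$, $\ \Big|\mathsf P_s(T\ge\lambda)-\Phi\big(\frac{\beta t-\lambda}{\sqrt{\nu t}}\big)\Big|\le\frac{C\log t}{\sqrt t}$.

(b) For $k<\beta$, $\ \mathsf P_s(T<kt)\le C_ke^{-c_kt}$.

(c) For $s'\in S$, $\delta=\|x_s-x_{s'}\|$ and all $\lambda\in\mathbb R$, $\ \mathsf P_s\big(p\in Act(s'),\,T_\delta\ge\lambda\big)\le Ce^{-\lambda}$.

(d) If $t=\log D$ and $k>\beta$, then with $\mathsf P_s$-probability at least $1-C_k/t$,
$$T-T_\delta\le k\log(e/\delta)+t^{1/4}\qquad\text{for all }\delta\in(0,2].$$

*Proof.* Apply Lemma A.3 to all pairs of probes, to all pairs consisting of a probe and an example of $S\cup\{s\}$, and to the pairs $(s,s')$ with $s'\in S$. Apply Lemma B.2 to the following functions:

- $Y$, $Y^2$ and $Y^3$;
- $Y\mathbb 1_{l<2te^j}$ and $Y^2\mathbb 1_{l<2te^j}$, for integers $0\le j\le\lceil t\rceil$;
- $G_{s'}e^Y\mathbb 1_{l\in\mathcal W_\delta}$, for each $s'\in S$ with $\delta=\|x_s-x_{s'}\|$.

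There are at most $Ct^2e^{t^2}$ applications, so all the conclusions hold with probability at least $1-e^{-t^3/2}$. We work on this event.

By Lemma B.1(i), with sums over $\mathcal W$,
$$\sum\langle Y\rangle_l=\beta t+O(\log t),\qquad\sum\langle Y^2\rangle_l=\nu t+O(\log t),\qquad\sum\langle Y^3\rangle_l=O(t).$$
Moreover, $\max_l\langle Y\rangle_l\le C/t$, so $\sum\langle Y\rangle_l^2=O(1)$. Thus, under $\mathsf P_s$, $T$ is a sum of independent variables with total mean $\beta t+O(\log t)$ and total variance $\nu t+O(\log t)$.

(a) This is the Berry–Esseen theorem.

(b) The summands are non-negative, and $e^{-y}\le1-y+y^2/2$ for $y\ge0$. The Chernoff bound therefore shows that $T$ falls below its mean by $y$ with probability at most $\exp\big(-y^2/(2\sum\langle Y^2\rangle_l)\big)$.

(c) Use Markov's inequality, independence of the layers, and Lemma B.1(ii) with $Y\le X$. The probability is at most
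$$e^{-\lambda}\prod_{l\in\mathcal W_\delta}\langle G_{s'}e^Y\rangle_l\le e^{-\lambda}\exp\sum_{l\in\mathcal W_\delta}\big(\langle G_{s'}e^Y\rangle_l-1\big)\le e^{-\lambda}\exp\Big(1+\sum_{l\in\mathcal W}\frac C{tl}\Big)\le Ce^{-\lambda}.$$

(d) Let $0\le j\le\lceil t\rceil$. The variable $T-T_{e^{-j}}$ involves only layers with $2t^2\le l<2te^j$, whose reciprocals sum to at most $j$. Its mean is thus at most $\beta j+C$, its variance is at most $C(j+1)$, and its summands lie in $[0,2\log t]$. By Bernstein's inequality, it exceeds $kj+t^{1/4}$ with probability at most $C_k\exp(-c_kt^{1/4}/\log t)$.

Take a union bound over these $j$. The resulting inequality extends to all larger $j$, because $T_{e^{-j}}=0$ for $j\ge t$. For a general $\delta\in(0,2]$, take $j=\lceil\log(1/\delta)\rceil\ge0$ and use $T_\delta\ge T_{e^{-j}}$. ∎

## C Proofs of the Main Results

**Proof of Lemma 2.1.** Let $A_p\in\{0,1\}^n$ indicate the examples for which the path $p$ is active. Then $H=\sum_p\Sigma\odot(A_pA_p^\top)$, and every term is positive semidefinite. A private path of $s$ contributes the matrix with a single $1$ at position $(s,s)$. Keep only these terms, and note that $H(s,s)=|Act(s)|$. ∎

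**Proof of Theorem 2.1.** Take $t=\log D$ and $s=1$. Constants may depend on the $q$ inputs. With probability tending to one, $s$ is alive. The ratio in the theorem then equals $\prod_l(1-\epsilon_l)$, where $\epsilon_l=\langle1-\prod_{s'\le q}G_{s'}\rangle_l$.

By Lemmas A.3, B.1(iii) and B.2, with probability tending to one,
$$\sum_{l\in\mathcal W}\epsilon_l=\Psi(q)t+O(\log t),\qquad\max_{l\in\mathcal W}\epsilon_l=O(1/t).$$
So the layers of $\mathcal W$ contribute $-\Psi(q)t+O(\log t)$ to the logarithm.

For $t=\log D$, the definition of $b_l$ gives
$$\sum_{l\in[L]\setminus\mathcal W}b_l=O(\log t),\qquad\sum_{l\in[L]}b_l=O(t).\tag{6}$$
By (3), (4) and Lemma A.2, $\mathbb E[\epsilon_l;\tau_l>0]\le Cb_l$. Hence $\sum_{l\notin\mathcal W}\epsilon_l=O_{\mathbb P}(\log t)$.

It remains to show that, with probability tending to one, all $\epsilon_l$ are bounded away from $1$, since then $-\log(1-\epsilon_l)\le C\epsilon_l$. Given the earlier layers, each gate is on for all $q$ inputs with probability at least some $c>0$. In the first layer, this follows from the hemisphere assumption. In later layers the inner products are non-negative, so Slepian's inequality gives the lower bound $2^{-q}$. A Chernoff bound now gives $\epsilon_l\le1-c/2$ for all $l\le w^2$. For $l>w^2$, Markov's inequality and $\sum_{l>w^2}b_l\to0$ give $\epsilon_l\le1/2$ for all such $l$. ∎

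**Proof of Theorem 3.1.** Take $t=\log D$ and $\gamma=t^{1/4}$.

*Part (i).* For a path $p$, let $u(p)$ be the product of $u$ over its $L$ units. Then $u(p)=e^{-T-T'}$, where $T'\ge0$ is the sum of $X$ over the layers outside $\mathcal W$ and of $X-Y$ over the layers in $\mathcal W$. Let $U_l$ be the sum of $u$ over all units of layer $l$, and let
$$U=\sum_pu(p)=\prod_lU_l.$$

Call $p$ *heavy* if $u(p)\ge e^{2\gamma}/n$. There are at most $nUe^{-2\gamma}$ heavy paths, and each is private to at most one example. So the heavy private paths of the examples with $|Act(s)|\ge e^{-\gamma}U$ contribute at most $e^{-\gamma}$ to $\bar f$. A path that is not heavy has $T+T'>\log n-2\gamma$. Therefore
$$\bar f\le e^{-\gamma}+\frac1n\sum_{s\text{ alive}}\Big(\mathsf P_s(T\ge\log n-3\gamma)+\mathsf P_s(T'\ge\gamma)+\mathbb 1\{U>e^\gamma|Act(s)|\}\Big).\tag{7}$$
We bound the three terms for a fixed $s$. Let $\mathcal G$ be the event of Proposition B.1 with $S=\emptyset$.

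*First term.* On $\mathcal G$, it is at most $F(n,D)+Ct^{-1/4}$, by (a).

*Second term.* Let $\mathsf E_s$ denote expectation under $\mathsf P_s$. By Lemma B.1(i), $\mathbb E_l^+(X-Y)=O(1/(tl))$ in a regular layer. Together with (3), Lemma B.1(iv) and (6), this gives
$$\mathbb E\big[\mathsf E_sT';\ \mathcal G,\ s\text{ alive}\big]\le\sum_{l\in[L]\setminus\mathcal W}Cb_l+\sum_{l\in\mathcal W}\frac C{tl}\le C\log t.$$
By Markov's inequality, the second term has expectation at most $C\log t/\gamma$ on $\mathcal G$.

*Third term.* We have $U/|Act(s)|=\prod_lU_l/\tau_l$. Let $\epsilon_l=\mathbb E_l^+[1-u]\le\mathbb E_l^+X$. The map $g\mapsto-g$ exchanges on and off, and sends $u$ to $1-u$. So $u$ has conditional mean $1-\epsilon_l$ at a unit that is on for $x_s$, and $\epsilon_l$ at a unit that is off. Since $\tau_l$ is Binomial$(w,1/2)$,
$$\mathbb E\Big[\mathbb 1_{\tau_l>0}\frac{U_l}{\tau_l}\,\Big|\,\mathcal F_{l-1}\Big]=\mathbb E\Big[\mathbb 1_{\tau_l>0}\Big(1+\epsilon_l\Big(\frac w{\tau_l}-2\Big)\Big)\,\Big|\,\mathcal F_{l-1}\Big]\le1+\frac{C\epsilon_l}{\sqrt w}.$$
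Hence $\prod_l\mathbb 1_{\tau_l>0}(U_l/\tau_l)\,e^{-C\epsilon_l/\sqrt w}$ has mean at most $1$. Also $\mathbb E\sum_l\epsilon_l\le Ct$, by Lemma B.1(iv) and (6). Two applications of Markov's inequality give
$$\mathbb P\big(s\text{ alive},\ U>e^\gamma|Act(s)|\big)\le e^{1-\gamma}+Ct/\sqrt w.$$

All these errors, and $\mathbb P(\mathcal G^c)$, are $O(t^{-1/5})$. Substituting in (7) proves (i).

*Part (ii).* We may assume that the inputs are distinct, since otherwise $I_k=\infty$. We may also assume that $n\le e^{t^2}$, since otherwise $F(n,D)\le Ct^{-1/5}$. Fix $s$ and let $S=[n]\setminus\{s\}$. With probability at least $1-e^{-t^3/2}-L2^{-w}$, the example $s$ is alive and the conclusions of Proposition B.1 hold.

Let $\mathcal B$ be the set of paths in $Act(s)$ that satisfy $T\ge\log n+2\gamma$ and the inequalities in (d). By (a) and (d),
$$\mathsf P_s(\mathcal B)\ge F(n,D)-C_kt^{-1/4}.$$
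On $\mathcal B$, we have $T_\delta\ge\log n+\gamma-k\log(e/\delta)$ for all $\delta\in(0,2]$. So (c) gives
$$\mathsf P_s\big(\mathcal B\cap Act(s')\big)\le\frac{C_ke^{-\gamma}}n\|x_s-x_{s'}\|^{-k}.$$
A union bound over $s'$ yields
$$f_s\ge F(n,D)-C_kt^{-1/4}-\frac{C_ke^{-\gamma}}n\sum_{s'\ne s}\|x_s-x_{s'}\|^{-k}.$$
On the exceptional event, use $F(n,D)-f_s\le1$. Averaging over $s$ and taking expectations proves (ii). ∎

**Proof of Theorem 3.2.** Take $t=\log(D\Delta)$ and $k=(\kappa+\beta)/2$. Every distance $\delta$ between inputs is at least $e^t/D$, so $T_\delta=T$. Apply Proposition B.1 to every $s$, with $S=[n]\setminus\{s\}$. With probability at least $1-ne^{-t^3/2}-nL2^{-w}$, every example is alive and, by (b) and (c),
$$1-f_s\le\mathsf P_s(T<kt)+Cne^{-kt}\le Ce^{-ct}.$$
Since $n\le e^{\kappa t}$, we have $ne^{-t^3/2}\le e^{-t}$. The bound on $H$ follows from Lemma 2.1. ∎

**Proof of Proposition 3.1.** Take the inputs $(1,j)$ for $0\le j<2^L$. Normalising them changes no gate, so we work with unnormalised vectors.

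Let $m=L-l+1$. Suppose that $v=(1,\,j\bmod2^m)$ is a linear function of the output of layer $l-1$, as it is for $l=1$. Put
$$y=v_2-(2^{m-1}-\tfrac13)v_1,\qquad y'=v_2-(2^{m-1}-\tfrac23)v_1,$$
and give layer $l$ the pre-activations $y,y',-y,-y'$. The gates that are on are $\{1,2\}$ if $v_2\ge2^{m-1}$, and $\{3,4\}$ otherwise.

The forms $y,y'$ are linearly independent. So in each case $v$, and hence $(1,\,j\bmod2^{m-1})$, is a linear function of the two non-zero outputs. The sum of these two linear functions continues the induction. Any two inputs differ in some binary digit, and their gates in the corresponding layer are disjoint. ∎

**Proof of Theorem 4.1.** Constants may depend on $\mu$. For (ii), choose $k'\in(\beta,k)$. Then $\mathbb EI_{k'}\le C$, and we apply Theorem 3.1 conditionally on the inputs.

For (i), note that $\mathbb E\bar f=\mathbb Ef_1$. We take $s=1$.

*The case $n/D^k\to0$.* Fix $k'\in(k,\beta)$ and a large integer $J$. The probability that another input lies within distance $e^J/D$ of $x_1$ is at most $Ae^{kJ}n/D^k$, which tends to $0$. All remaining examples are covered by the sets
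$$S_j=\{s':\ e^j/D\le\|x_1-x_{s'}\|<e^{j+2}/D\},\qquad J\le j\le\lfloor\log D\rfloor,$$
and $\mathbb E|S_j|\le Ce^{kj}$.

Conditionally on the inputs, apply Proposition B.1 with $t=j$ and $S=S_j$, whenever $|S_j|\le e^{j^2}$. For these examples $T_\delta=T$. By (b) and (c), the expected fraction of $Act(1)$ that is shared with $S_j$ is at most
$$\mathbb P(|S_j|>e^{j^2})+e^{-j^3/2}+Ce^{-cj}+Ce^{-k'j}\,\mathbb E|S_j|\le Ce^{-c'j}.$$
Summing over $j$, and using $L2^{-w}\to0$, gives $\limsup\mathbb E(1-f_1)\le Ce^{-c'J}$. Now let $J\to\infty$.

*The case $n/D^k\to\infty$.* Let $x_{s'}$ be a nearest neighbour of $x_1$, at distance $\delta_0$. Since
$$\mathbb P(\delta_0>\rho)\le(1-\rho^k/A)^{n-1},$$
we have $D\delta_0\to0$ in probability. A private path of example $1$ contains a gate that is off for $x_{s'}$. By (3), (4) and Lemma A.2,
$$\mathbb E[f_1\mid x_1,\dots,x_n]\le\min\big(1,\,C(D\delta_0)^{3/7}\big).$$
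Hence $\mathbb Ef_1\to0$. ∎
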